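# Redistributor Cascades: A Central Limit Theorem for Sequentially Fitted Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a functional central limit theorem for compositions of Redistributor transformations, each fitted to the output of its predecessors on the same sample. The rate is $\sqrt n$ in every dimension and at every fixed depth, the targets may be known or estimated, and the limit is given by an explicit recursion. The theorem requires two numerical inequalities, and it fails if either is reversed. For one scalar layer it recovers the main theorem of Harar, Elbrächter, Dörfler and Johnson. We verify the hypotheses at all depths for a class of distributions containing every finite mixture of nondegenerate Gaussians. On this class, iterative distribution transfer and iterative Gaussianization with fixed rotations satisfy a central limit theorem uniformly on compact sets.

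**Keywords** Quantile transform · Histogram matching · Iterative distribution transfer · Gaussianization · Empirical processes

## I. Introduction

The Redistributor of [1] maps a scalar $x$ to $g(F_n^h(x))$. Here $g$ is the percent-point function (PPF) of a target, and $F_n^h$ estimates a continuous cumulative distribution function (CDF) $F$ from $n$ iid samples. Suppose that $g\in C^1(0,1)$, that $0<F(x)<1$, and that $F_n^h$ is uniformly within $Cn^{-c}$ of the empirical CDF for some $c>1/2$. The main theorem of that paper, [1, Proposition VI.7], states that

$$\sqrt n\,\big(g(F_n^h(x))-g(F(x))\big)\rightsquigarrow \mathcal N\big(0,\;g'(F(x))^2F(x)(1-F(x))\big).\tag{1}$$

One such transformation changes only one channel of a data vector, so in practice several are composed. The comparisons in [1] use a sequence of six channel updates in three color spaces. Iterative distribution transfer [2] and iterative Gaussianization [3] alternate channel updates with rotations.

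Statement (1) does not cover even the second step of these procedures. Its training values are dependent, since each has passed through a map fitted to the whole sample. This paper extends (1) to the entire composition.

## II. Related Work

A single transformation is well understood. Its two-sample limit theory goes back to Doksum [4], and Ponnoprat, Okano and Imaizumi [5] construct uniform confidence bands. Beare and Kaji [6] characterize convergence of the quantile process in $L^1$. Chhor et al. [7] prove asymptotic normality for the average of one transformation over an independent sample.

For compositions, Li and Moosmüller [8] and Thurin, Boyer and Nadjahi [9] study convergence of the population iteration as the depth grows. Meng et al. [10] prove consistency results for a variant with estimated directions. These works do not give a limit distribution for the fitted map.

The closest statistical result we know is due to Mainik [11]. For the distribution of a sum after one round of empirical marginal transformations, he obtains the rate $O_P(n^{-1/2})$. He obtains no central limit theorem, the obstacle being that the relevant class of sets is not Donsker. The same obstacle arises here.

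General theorems on pseudo-observations [12], [13] treat one estimated transformation and take its convergence as a hypothesis. We borrow from [12] the idea of bracketing a random perturbation by finitely many deterministic ones. The appearance of a conditional expectation as the derivative of a rearrangement is also known [14], [15].

## III. Our Contribution

Theorem VI.7 extends (1) from one layer to any fixed number, from scalars to vectors, and from a single input to a functional limit. It allows estimated targets and assumes no continuity of densities. The main new tool is an integrable bound on the error at all inputs, including the extreme tails, which can be passed from one layer to the next.

Proposition VI.8 shows that both thresholds in the theorem are sharp at every depth $L\ge2$. Proposition VII.3 gives conditions on the source, targets and coordinate changes alone under which the theorem holds at every depth and every point. To our knowledge, this is the first limit distribution for the maps fitted by the algorithms of [2] and [3].

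## IV. Description of the Method

Let $X\sim\mu$ take values in a Borel set $\mathcal X\subseteq\mathbb R^d$. Layer $\ell$ uses a change of coordinates $\Phi_\ell=(\Phi_\ell^1,\Phi_\ell^\perp)$, such as a rotation or a color space conversion. It computes the rank $v_\ell\in(0,1)$ of the first coordinate and replaces that coordinate by $g_\ell(v_\ell)$. As functions of the input and the ranks, the successive outputs are

$$O_0=x,\qquad O_\ell=\Phi_\ell^{-1}\big(g_\ell(v_\ell),\,\Phi_\ell^\perp(O_{\ell-1})\big).\tag{2}$$

We work with a more general object. A **cascade** of depth $L$ consists of Borel functions $\varphi_\ell:\mathcal X\times(0,1)^{\ell-1}\to\mathbb R$ for $\ell\le L$, and a Borel output function $\varphi_{L+1}:\mathcal X\times(0,1)^L\to\mathbb R^{d'}$. In (2), $\varphi_\ell=\Phi_\ell^1(O_{\ell-1})$ and $\varphi_{L+1}=O_L$. Define recursively

$$y_\ell(x)=\varphi_\ell(x,u_{<\ell}(x)),\qquad u_\ell=F_\ell\circ y_\ell,\qquad R(x)=\varphi_{L+1}(x,u_{\le L}(x)),$$

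where $F_\ell$ is the CDF of $y_\ell(X)$. We assume that each $F_\ell$ is continuous, so $u_\ell(X)$ is uniform. We remove from $\mathcal X$ the null set where a rank equals $0$ or $1$.

## V. Algorithms

Let $P_n$ be the empirical measure of $n$ iid samples from $\mu$. The fitted cascade is

$$\hat y_\ell(x)=\varphi_\ell(x,\hat u_{<\ell}(x)),\qquad \hat R(x)=\varphi_{L+1}(x,\hat u_{\le L}(x)),$$

with ranks $\hat u_\ell\in(0,1)$ computed as follows.

### A. Known Targets

Fit a CDF $\hat F_\ell$ to the sample values of $\hat y_\ell$ and set $\hat u_\ell=\hat F_\ell\circ\hat y_\ell$. In this case write $\Gamma_\ell=\mathrm{id}$ and $\lambda=0$.

### B. Estimating Targets from Data

Suppose that the $g_\ell$ are continuous and strictly increasing, with inverses $G_\ell$. They are estimated by interpolated empirical PPFs $\hat g_\ell$ from an independent iid reference sample of size $n'$, where $n/n'\to\lambda\in[0,\infty)$. All layers may share this sample.

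Set $\hat u_\ell=G_\ell\circ\hat g_\ell\circ\hat F_\ell\circ\hat y_\ell$, so that $g_\ell(\hat u_\ell)$ is the value the algorithm inserts. Let $U'_\ell$ be the true rank of a reference observation in channel $\ell$, and let $\Gamma_\ell$ be the empirical CDF of these uniform variables.

### C. Required Precision

In both cases we use only that, for some $C$ and some $c\in(1/2,1]$, almost surely for all $x$ and $\ell$,

$$P_n\big(\hat y_\ell<\hat y_\ell(x)\big)-Cn^{-c}\le\Gamma_\ell(\hat u_\ell(x))\le P_n\big(\hat y_\ell\le\hat y_\ell(x)\big)+Cn^{-c}.\tag{3}$$

The linear interpolant of [1] has $c=1$. Keeping about $n^c$ equally spaced order statistics as knots gives exponent $c$.

## VI. Mathematical Considerations

Our aim is a statement of the form

$$\sqrt n\,(\hat R-R)\rightsquigarrow J_{L+1}D\mathbb B,$$

where $\mathbb B$ is a vector of correlated, scaled Brownian bridges, $D$ is a linear operator, and $J_{L+1}$ is the derivative of the output function. The precise result is Theorem VI.7.

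Write $\varepsilon=n^{-1/2}$ and $\tau(v)=v(1-v)$. Constants $C$ may change between occurrences, and $O_P(1)$ denotes a tight sequence that does not depend on the input or the rank. Suprema and weak convergence are understood in outer probability, as in [16].

Rank errors will be measured either absolutely ($a=0$, $\sigma\equiv1$) or relative to the tails ($a=1$, $\sigma=\tau$). For $v,w\in[0,1]$ put

$$\varrho(v,w)=\min\{1,|w-v|/\sigma(v)\},$$

with $\varrho(v,w)=1$ if $\sigma(v)=0$.

**Definition VI.1.** Let $\psi_\ell=F_\ell\circ\varphi_\ell$ for $\ell\le L$, and let $\psi_{L+1}=\varphi_{L+1}$. The cascade is **stable** with exponents $q_2,\dots,q_L\in[1,\infty]$ if there are functions $1\le\Lambda_\ell\in L^{q_\ell}(\mu)$ such that the following hold for almost every $x$.

1. For $2\le\ell\le L+1$, the map $\psi_\ell(x,\cdot)$ is differentiable at $u_{<\ell}(x)$, with derivative $J_\ell(x)$.
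2. For $2\le\ell\le L$ and all $v\in(0,1)^{\ell-1}$,
$$\varrho\big(u_\ell(x),\psi_\ell(x,v)\big)\le\Lambda_\ell(x)\max_{k<\ell}\varrho(u_k(x),v_k).\tag{4}$$

We remove the exceptional null set from $\mathcal X$. Through Theorem VI.7 we assume stability, (3), and

$$\sum_{\ell=2}^L\frac1{q_\ell}<1-\frac a2,\qquad\prod_{\ell=2}^L\Big(1+\frac a{q_\ell}\Big)<2c.\tag{5}$$

For $L=1$, (4) is vacuous and (5) reads $c>1/2$.

We use three classical results.

**Theorem VI.2** ([16, Chapter 19], [17, Chapter I]).

(i) For $0<b<1/2$, the uniform empirical process converges weakly to a Brownian bridge in the norm $\sup_{(0,1)}|\cdot|/\tau^b$.

(ii) The half-planes form a Donsker class for every law on $\mathbb R^2$. In particular, their empirical process is asymptotically equicontinuous with respect to the measure of the symmetric difference.

(iii) The maximal operator $Mf(v)=\sup_{r>0}(2r)^{-1}\int_{v-r}^{v+r}|f|$ is bounded on $L^p(\mathbb R)$ for $p>1$.

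Fix $b\in(0,1/2)$ with $a(1-b)+\sum_\ell 1/q_\ell<1$. For Borel $\xi:(0,1)\to\mathbb R^L$, let $\|\xi\|=\max_\ell\sup|\xi_\ell|/\tau^b$. Let $E$ be the separable space of continuous $\xi$ such that $\xi/\tau^b$ vanishes at both endpoints. Define

$$\alpha_{n,\ell}(v)=\sqrt n\,(P_n(u_\ell\le v)-v),\qquad\beta_{n,\ell}(v)=\sqrt n\,(\Gamma_\ell(v)-v),\qquad\xi_n=\alpha_n-\beta_n.$$

By (i) and the multivariate central limit theorem, $\xi_n\rightsquigarrow\mathbb B$, a centered Gaussian element of $E$ with

$$\operatorname{cov}(\mathbb B_k(s),\mathbb B_\ell(t))=\mu(u_k\le s,u_\ell\le t)-st+\lambda\big(\mathbb P(U'_k\le s,U'_\ell\le t)-st\big).$$

By the quantile transform, (i) also gives

$$|P_n(z\le y)-\mu(z\le y)|\le O_P(1)\,\varepsilon\,\sigma(\mu(z\le y))^b\quad\text{for all }y.\tag{6}$$

This holds for any deterministic extended-real function $z$, which may depend on $n$, and also for the events $\{z<y\}$.

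Let $\mu_{\ell,v}$ be a regular conditional law of $X$ given $u_\ell(X)=v$. We set it to zero on the null set of $v$ where it is not carried by $\{u_\ell=v\}$. Define $D=(D_1,\dots,D_L)$ by $I_1=0$ and

$$I_\ell\xi=J_\ell\,D_{<\ell}\xi,\qquad D_\ell\xi(x)=\xi_\ell(u_\ell(x))+I_\ell\xi(x)-\int I_\ell\xi\,d\mu_{\ell,u_\ell(x)}.\tag{7}$$

The three terms are the new sampling error, the inherited error, and the part of the inherited error that refitting removes. Lemma VI.5 will show that (7) is defined outside a null set independent of $\xi$. On that set we assign the value zero.

We begin with some properties of $\varrho$.

**Lemma VI.3.** Let $v,w,w'\in[0,1]$, $t>0$ and $0<\gamma\le1$.

(a) $\varrho(w,v)\le2\varrho(v,w)$ and $\varrho(v,w')\le\varrho(v,w)+2\varrho(w,w')$.

(b) If $\varrho(w,w')\le t\sigma(w)^{-\gamma}$, then $\varrho(v,w')\le2\varrho(v,w)+4t\sigma(v)^{-\gamma}$.

(c) If $|w-w'|\le t\max\{\sigma(w),\sigma(w')\}^b$, then $\varrho(w,w')\le2t\sigma(w)^{b-1}$.

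*Proof.* The function $\sigma$ is 1-Lipschitz. Hence $\varrho(v,w)<1$ implies $\sigma(w)\le2\sigma(v)$, and $\varrho(v,w)<1/2$ implies $\sigma(w)\ge\sigma(v)/2$. Together with $\varrho\le1$, this gives (a) and (b).

For (c), let $\delta=|w-w'|$, so that $\delta\le t(\sigma(w)+\delta)^b$. If $\delta\le\sigma(w)$, then $\delta\le2t\sigma(w)^b$. Otherwise $\sigma(w)^{1-b}<\delta^{1-b}\le2t$, and the asserted bound exceeds $1$. ∎

The next lemma controls the mass that a perturbation moves across a level. Fix a layer and omit its index. For $1\le W\in L^p(\mu)$ with $1<p<\infty$, put $f_k(v)=\mu_v(W\ge2^k)$, extended by zero outside $(0,1)$. Define

$$m_k=\max\{f_k,Mf_k\},\qquad W^*=\sigma^{-1/p}+\sum_{k\ge0}2^km_k.\tag{8}$$

**Lemma VI.4.**

(a) We have $W^*\in L^r(0,1)$ for all $r<p$, and $\int W\,d\mu_v\le2W^*(v)$. For all $t>0$ and $v\in(0,1)$,
$$\min\Big\{1,\frac{\mu(\varrho(v,u)\le tW)}{\sigma(v)}\Big\}\le CtW^*(v).$$

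(b) If $|z|\le CW$, then for almost every $v$,
$$\frac{v-\mu(u+\varepsilon z\le v)}{\varepsilon}\longrightarrow\int z\,d\mu_v.\tag{9}$$

(c) Suppose also that $z$ is continuous, that $v\mapsto\mu_v$ is weakly continuous, and that the series in (8) converges locally uniformly. Then (9) holds locally uniformly on $(0,1)$, and its limit is continuous.

*Proof.* For $1<r<p$, Theorem VI.2(iii) and $0\le f_k\le1$ give
$$\|m_k\|_r\le C\mu(W\ge2^k)^{1/r}\le C2^{-kp/r}.$$
Thus $W^*\in L^r$. Splitting according to $2^k\le W<2^{k+1}$ gives, for $N\ge0$,

$$\begin{aligned}\int_{W\ge2^N}W\,d\mu_v&\le2\sum_{k\ge N}2^km_k(v),\\ \mu(W\ge2^N,\ |u-v|\le tW)&\le4t\sum_{k\ge N}2^km_k(v).\end{aligned}\tag{10}$$

The event in (a) lies in $\{tW\ge1\}\cup\{|u-v|\le t\sigma(v)W\}$. Its measure is therefore at most $Ct^p+4t\sigma(v)W^*(v)$. Applying $\min\{1,s\}\le s^{1/p}$ to the first term proves (a).

For a simple function $z=\sum_i z_i1_{S_i}$, where the $S_i$ partition $\mathcal X$,
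$$\mu(u+\varepsilon z\le v)=\sum_i\int_{-\infty}^{v-\varepsilon z_i}\mu_{v'}(S_i)\,dv',$$
with $\mu_{v'}=0$ outside $(0,1)$. Lebesgue's differentiation theorem gives (9). Both sides of (9) are monotone in $z$, so uniform approximation from above and below extends it to bounded $z$.

In general we may rescale so that $|z|\le W$. By (10), truncating $z$ at $\pm2^N$ changes each side of (9) by at most $4\sum_{k\ge N}2^km_k(v)$. This tends to zero almost everywhere, proving (b).

The same truncation reduces (c) to the case $|z|\le B$. When $v\pm\varepsilon B\in(0,1)$, the left side of (9) equals
$$\int_{-B}^B\big(1_{\{s\ge0\}}-\mu_{v-\varepsilon s}(z\le s)\big)\,ds.$$
Along any sequence $v_n\to v\in(0,1)$, the integrand converges to $1_{\{s\ge0\}}-\mu_v(z\le s)$ for all but countably many $s$. The integral thus converges to $\int z\,d\mu_v$, which is continuous in $v$. This proves (c). ∎

Let $\tilde u_\ell=F_\ell\circ\hat y_\ell$ be the rank that the true CDF assigns to the fitted channel. Since $F_\ell$ is nondecreasing, (3) implies

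$$P_n\big(\tilde u_\ell<\tilde u_\ell(x)\big)-Cn^{-c}\le\Gamma_\ell(\hat u_\ell(x))\le P_n\big(\tilde u_\ell\le\tilde u_\ell(x)\big)+Cn^{-c}.\tag{11}$$

We can now bound the error at all inputs simultaneously.

**Lemma VI.5.** There are $p>1$ and deterministic functions $1\le H_\ell\in L^p(\mu)$ such that, on $\mathcal X$,
$$|\tilde u_\ell-u_\ell|\le O_P(1)\,\varepsilon H_\ell,\qquad |I_\ell\xi|+|D_\ell\xi|\le\|\xi\|H_\ell.$$

*Proof.* Define
$$\frac1{p_\ell}=a(1-b)+\sum_{k=2}^\ell\frac1{q_k}+\ell\eta,\qquad\theta_\ell=\prod_{k=\ell+1}^L\Big(1+\frac1{q_k}\Big),$$
with $\eta>0$ so small that $p_L>1$. If $a=1$, then $1\le\theta_\ell<2c$. If $a=0$, all terms involving $Z$ below are omitted.

We construct $1\le W_\ell\in L^{p_\ell}$ and $1\le Z_\ell\in\bigcup_{p>1}L^p$ inductively, such that

$$\max_{k\le\ell}\varrho(u_k,\hat u_k)\le O_P(1)\big(\varepsilon W_\ell+\varepsilon^{\theta_\ell}Z_\ell\big).\tag{12}$$

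*Step 1: the inherited error.* For $\ell=1$ put $W=Z=1$. For $\ell\ge2$ put
$$W=\Lambda_\ell W_{\ell-1},\qquad Z=(\Lambda_\ell Z_{\ell-1})^{s},\qquad s=(1+1/q_\ell)^{-1}.$$
By Hölder's inequality, $W\in L^p$ for some finite $p>p_\ell$, and $Z\in L^{p'}$ for some finite $p'>1$. Form $W^*$ and $Z^*$ with these exponents, and let $e=\varepsilon W+\varepsilon^{\theta_\ell}Z$.

By the induction hypothesis, (4), and $\min\{1,t\}\le t^s$, the quantities $\varrho(u_\ell,\tilde u_\ell)$ and $\varrho(u_k,\hat u_k)$ for $k<\ell$ are all at most $O_P(1)e$. We omit the index $\ell$ from the ranks. It suffices to prove (12) on the event that $\varrho(u,\tilde u)\le Be$ everywhere, for each fixed $B$.

*Step 2: deterministic brackets.* Put $u^\pm=u\pm Be\,\sigma(u)$ where $Be<1$, and $u^\pm=\pm\infty$ elsewhere. Then $u^-\le\tilde u\le u^+$.

Fix $x$ and let $v=u(x)$. We may assume $Be(x)<1/3$, since otherwise $\varrho(v,\hat u(x))\le3Be(x)$. Define
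$$\pi^-=\mu(u^+<u^-(x)),\qquad\pi^+=\mu(u^-\le u^+(x)),$$
so that $\pi^-\le v\le\pi^+$.

Suppose that $x'$ is counted by $\pi^+$ but not by $\pi^-$. Either $Be(x')\ge1$, or the intervals $[u^-,u^+]$ at $x$ and $x'$ share a point between their centers. In both cases Lemma VI.3(a) gives
$$\varrho(v,u(x'))\le Be(x)+4Be(x').$$
Consequently $\pi^+-\pi^-$ is at most
$$\mu\big(\varrho(v,u)\le3Be(x)\big)+\mu\big(\varrho(v,u)\le12B\varepsilon W\big)+\mu\big(\varrho(v,u)\le12B\varepsilon^{\theta_\ell}Z\big).$$
The first term is at most $6Be(x)\sigma(v)$. Lemma VI.4(a) applies to the others and yields

$$\varrho(v,\pi^\pm)\le C\big(e(x)+\varepsilon W^*(v)+\varepsilon^{\theta_\ell}Z^*(v)\big).\tag{13}$$

*Step 3: the new error.* Define $\pi_n^\pm$ as above with $P_n$ in place of $\mu$. By (11), $\Gamma_\ell(\hat u(x))$ is within $Cn^{-c}$ of some $w\in[\pi_n^-,\pi_n^+]$. Note that $\varrho(v,w)\le\max_\pm\varrho(v,\pi_n^\pm)$. Three displacements remain.

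- From $\pi^\pm$ to $\pi_n^\pm$: by (6), Lemma VI.3(c) applies with $t=O_P(1)\varepsilon$.
- From $w$ to $\Gamma_\ell(\hat u(x))$: for $a=0$, $\varrho$ is at most $C\varepsilon$. For $a=1$ it is at most $(Cn^{-c}/\sigma(w))^\gamma\le C\varepsilon^{\theta_\ell}\sigma(w)^{-\gamma}$, where $\gamma=\theta_\ell/(2c)<1$.
- From $\Gamma_\ell(\hat u(x))$ to $\hat u(x)$: Lemma VI.3(c) applies again, because $\|\beta_n\|=O_P(1)$.

Starting from (13) and using Lemma VI.3(b) three times, we obtain (12) with

$$W_\ell=W+W^*(u)+\sigma(u)^{b-1},\qquad Z_\ell=Z+Z^*(u)+\sigma(u)^{-\gamma}.\tag{14}$$

These functions have the required integrability because $u(X)$ is uniform.

*Step 4: the linear operators.* Differentiating (4) gives $\sum_{k<\ell}|J_{\ell k}|\sigma(u_k)\le\Lambda_\ell\sigma(u_\ell)$. Induction in (7), using $\int W\,d\mu_v\le2W^*(v)$, then gives
$$|I_\ell\xi|\le C\|\xi\|\sigma(u_\ell)W,\qquad|D_\ell\xi|\le C\|\xi\|\sigma(u_\ell)W_\ell.$$
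Finally, $|v-w|\le\varrho(v,w)$ and $\theta_\ell\ge1$. We may therefore take $H_\ell=C(W_\ell+Z_\ell)$. ∎

We next linearize one refitting step. An **exhaustion** is an increasing sequence of Borel sets $K_j$ with $\mu(K_j)\to1$. Fix $\ell\ge2$, omit its index, and put $\Delta_n=(\tilde u-u)/\varepsilon$. Suppose that for some exhaustion

$$\sup_{K_j}|\Delta_n-I\xi_n|=o_P(1)\quad\text{for every }j.\tag{15}$$

Choose a dense sequence $(\xi^i)$ in $E$. Choose also Borel functions $\chi_j$ with $1_{K_j^c}\le\chi_j\le1$ that decrease to zero almost everywhere. Let $\mathcal Z$ be the rational linear span of $1$, $H$, the $H\chi_j$ and the $I\xi^i$.

Call $A\subseteq(0,1)$ **good** if, on $A$:

- each $\mu_v$ is a probability measure, and $\int H\,d\mu_v$ is bounded;
- $\int H\chi_j\,d\mu_v\to0$ uniformly as $j\to\infty$;
- (9) holds uniformly for each $z\in\mathcal Z$.

The family $\mathcal Z$ is countable. Lemma VI.4(b), dominated convergence and Egorov's theorem therefore give increasing good sets whose Lebesgue measures tend to one.

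**Lemma VI.6.** Assume (15), and let $A$ be good. Uniformly for $v\in A$ and $s$ in a bounded interval,
$$P_n(\tilde u\le v+\varepsilon s)=v+\varepsilon\Big(\alpha_n(v)+s-\int I\xi_n\,d\mu_v+o_P(1)\Big).$$
The same expansion holds for $P_n(\tilde u<v+\varepsilon s)$.

*Proof.* Fix $z\in\mathcal Z$. The sets $\{u+\varepsilon z\le v\}$ and $\{u\le v\}$ are half-planes in $(u,z)$. Their symmetric difference has measure at most $2\sqrt\varepsilon+\mu(|z|>\varepsilon^{-1/2})$, which tends to zero. Theorem VI.2(ii) and (9) give, uniformly on $A$,

$$P_n(u+\varepsilon z\le v)=v+\varepsilon\Big(\alpha_n(v)-\int z\,d\mu_v+o_P(1)\Big).\tag{16}$$

Let $\eta>0$ be rational. By Lemma VI.5 and $\xi_n\rightsquigarrow\mathbb B$, there are integers $B$ and $i_0$ such that, for large $n$ and with probability at least $1-\eta$,
$$|\Delta_n|\le BH,\qquad\|\xi_n\|\le B,\qquad\|\xi_n-\xi^i\|\le\eta\ \text{ for some }i\le i_0.$$
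Choose $j$ with $B\int H\chi_j\,d\mu_v\le\eta$ on $A$. By (15), after discarding a further event of vanishing probability, we have
$$z_i^-\le\Delta_n\le z_i^+,\qquad z_i^\pm=I\xi^i\pm(2\eta H+2BH\chi_j).$$

For rational $s$, the quantity $P_n(\tilde u\le v+\varepsilon s)$ thus lies between the left sides of (16) for $z=z_i^+-s$ and $z=z_i^--s$. Only finitely many deterministic functions occur here. Moreover, on $A$,
$$\Big|\int z_i^\pm\,d\mu_v-\int I\xi_n\,d\mu_v\Big|\le3\eta\int H\,d\mu_v+2\eta.$$
Letting $\eta\to0$ proves the expansion for rational $s$. Monotonicity in $s$ and a finite grid give uniformity in $s$, as well as the version with strict inequality. ∎

We arrive at the main result.

**Theorem VI.7.** Let the cascade be stable, and assume (3) and (5). Then there is an exhaustion $(K_j)$ such that, for every $j$,
$$\sup_{K_j}\big|\sqrt n\,(\hat R-R)-J_{L+1}D\xi_n\big|=o_P(1)$$
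and
$$\sqrt n\,(\hat R-R)\rightsquigarrow J_{L+1}D\mathbb B\quad\text{in }\ell^\infty(K_j;\mathbb R^{d'}).$$
In particular, $\sqrt n\,(\hat R(x)-R(x))$ has a centered normal limit for $\mu$-almost every $x$.

*Proof.* We construct by induction an exhaustion on each of whose sets $H_1,\dots,H_\ell$ are bounded and, uniformly,

$$\hat u_k=u_k+\varepsilon\big(D_k\xi_n+o_P(1)\big),\qquad k\le\ell.\tag{17}$$

For the new index $k=\ell$, it suffices to show

$$\Gamma_\ell(\hat u_\ell)=u_\ell+\varepsilon\Big(\alpha_{n,\ell}(u_\ell)+I_\ell\xi_n-\int I_\ell\xi_n\,d\mu_{\ell,u_\ell}+o_P(1)\Big).\tag{18}$$

Indeed, $\Gamma_\ell=\mathrm{id}+\varepsilon\beta_{n,\ell}$, so (18) gives $\hat u_\ell-u_\ell=O_P(\varepsilon)$. Asymptotic equicontinuity then replaces $\beta_{n,\ell}(\hat u_\ell)$ by $\beta_{n,\ell}(u_\ell)$, which yields (17).

For $\ell=1$ we have $\tilde u_1=u_1$, and its sample values are almost surely distinct. Thus (18) follows on all of $\mathcal X$ from (11) and $c>1/2$.

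Let $\ell\ge2$. By Egorov's theorem, we can shrink the previous exhaustion so that, on each set, $J_\ell$ and $H_\ell$ are bounded and $\psi_\ell(x,\cdot)$ is differentiable at $u_{<\ell}(x)$ uniformly in $x$. (The remainders involved are suprema of Borel functions over a Euclidean parameter, hence universally measurable.)

Since $\tilde u_\ell(x)=\psi_\ell(x,\hat u_{<\ell}(x))$, the induction hypothesis gives (15). Take increasing good sets $A_j$ with measures tending to one. On $K_j\cap u_\ell^{-1}(A_j)$, apply Lemma VI.6 to both sides of (11) with
$$v=u_\ell(x),\qquad s=\Delta_n(x)=I_\ell\xi_n(x)+o_P(1)=O_P(1).$$
This proves (18), and the sets $K_j\cap u_\ell^{-1}(A_j)$ form an exhaustion.

A last shrinking makes $J_{L+1}$ bounded and the differentiability of $\varphi_{L+1}$ uniform on each set. Then (17) gives the first assertion. By Lemma VI.5, $\xi\mapsto J_{L+1}D\xi$ is a bounded linear map into $\ell^\infty(K_j;\mathbb R^{d'})$. The continuous mapping theorem gives the second assertion. ∎

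### A. Sharpness of the Conditions

The first inequality in (5) limits the amplification of sampling error. The second limits the amplification of interpolation error. Neither threshold can be moved.

**Proposition VI.8.** Let $L\ge2$, $a\in\{0,1\}$, $c\in(1/2,1]$ and $q_\ell\in[1,\infty]$. Suppose that one inequality in (5) is strictly reversed. Then there are a stable cascade with these exponents, smooth in its rank arguments, and an estimator satisfying (3) with $\Gamma_\ell=\mathrm{id}$, such that $\sqrt n\,(\hat R(x)-R(x))\to\infty$ in probability for every $x$.

*Proof.* In both constructions the input is uniform on an open cube and $\varphi_{L+1}=v_L$. We choose $r_\ell\in(0,1/q_\ell)$ close to $1/q_\ell$, or $r_\ell=0$ if $q_\ell=\infty$. The letter $\kappa$ denotes positive constants. Lower bounds on random quantities hold with probability tending to one.

*Case 1: the first inequality is reversed.* Arrange that $r=\sum r_\ell>1-a/2$. We may assume that all $r_\ell$ are positive, since a layer with $q_\ell=\infty$ can instead rank an unused coordinate and be skipped.

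Take coordinates $x_0,x_1,x_L\in(0,1)$ and $x_2,\dots,x_{L-1}\in(0,1)^2$. Put $\zeta=x_a$, $\varphi_1=x_1$ and
$$\vartheta_\ell=\tanh\Big(\zeta^{-r_\ell}\,\frac{v_{\ell-1}-u_{\ell-1}}{\sigma(u_{\ell-1})}\Big).$$
For $1<\ell<L$, rotate the central disc of radius $1/4$ by the angle $\vartheta_\ell$, leave the rest of the square fixed, and let $\varphi_\ell$ be the first coordinate of the image of $x_\ell$. Let $\varphi_L=x_L-\vartheta_L^2\tau(x_L)$. Every $F_\ell$ is the uniform CDF, and (4) holds with $\Lambda_\ell=C\zeta^{-r_\ell}$. Use the interpolant of [1] in every layer.

Rotations preserve area. Given the earlier coordinates of the whole sample, the training values of $\hat y_\ell$ are therefore iid uniform for $\ell<L$. Hence $\sup|\hat u_\ell-\hat y_\ell|=O_P(\varepsilon)$ in these layers. At a fixed input, it follows that $\hat y_L(x)=x_L+O_P(\varepsilon^2)$.

Choose $\gamma<1/2$ with $\gamma(r+a/2)>1/2$, and let $t=n^{-\gamma}$. Given a sample point, its first rank is determined by a binomial variable whose atoms are at most $C(n\tau(x_1))^{-1/2}$. So among the sample points with $\zeta\in[t,2t]$, the expected number satisfying
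$$\varrho(u_1,\hat u_1)<\varepsilon t^{-a/2}/\log n$$
is $o(nt)$.

There is a set $\Sigma$ of positive area near the top of the disc on which rotation by any $|\vartheta|\le1$ changes the first coordinate by at least $\kappa|\vartheta|$. At least $\kappa nt$ of the remaining sample points have all intermediate coordinates in $\Sigma$. For these points, induction gives
$$|\hat\vartheta_\ell|\ge\kappa\min\{1,\ \varepsilon t^{-a/2-r_2-\dots-r_\ell}/\log n\},$$
because this bound dominates the refitting error $O_P(\varepsilon)$. Taking $\ell=L$ gives $P_n\hat\vartheta_L^2\ge\kappa t$.

Finally, $x_L\le y+\vartheta_L^2\tau(y)/2$ implies $\varphi_L\le y$. For a fixed input take $y=x_L-\varepsilon$. Chebyshev's inequality, conditionally on the earlier coordinates, gives $P_n(\hat y_L\le y)\ge y+\kappa t-O_P(\varepsilon)$. Hence $\hat u_L(x)-x_L\ge\kappa t-O_P(\varepsilon)$, and $t/\varepsilon\to\infty$.

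*Case 2: only the second inequality is strictly reversed.* Then $a=1$ and $\sum r_\ell\le1/2$. Arrange that $\gamma=c/\prod(1+r_\ell)<1/2$, and put
$$t_\ell=n^{-\gamma\prod_{k>\ell}(1+r_k)}.$$
Thus $t_1=n^{-c}$, $t_{\ell-1}=t_\ell^{1+r_\ell}$ and $nt_\ell\to\infty$.

Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[-1/2,1/2]$ and to $1$ outside $(-1,1)$. On $(0,1)^L$ take
$$\varphi_1=x_1,\qquad\varphi_\ell=x_\ell-\chi\Big(x_{\ell-1}^{-r_\ell}\,\frac{v_{\ell-1}-x_{\ell-1}}{\tau(x_{\ell-1})}\Big).$$
Then $u_\ell=x_\ell$, and (4) holds with $\Lambda_\ell=2x_{\ell-1}^{-r_\ell}$. For large $n$ use $\hat F_\ell=t_1+(1-2t_1)P_n(\hat y_\ell\le\cdot)$, which satisfies (3).

The probability that a given sample point, or a fixed input, has $\hat y_\ell\ne x_\ell$ tends to zero. Indeed, if this holds at layer $\ell$, then $\hat F_\ell$ converges uniformly to the identity on $(0,1)$, which implies it at layer $\ell+1$.

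Let $N_\ell$ be the fraction of sample points at which the cutoff in layer $\ell$ equals $1$, with $N_1=0$. These points have $\hat y_\ell<0$, and all others have $\hat y_\ell\le x_\ell$. The cutoffs depend only on earlier coordinates. Also, the supremum of a uniform empirical process over $[0,s]$ is $O_P(\sqrt s)$, by Doob's inequality. Hence, uniformly for $0<y\le s$,

$$\hat F_\ell(y)-y\ge t_1(1-2y)+(1-2t_1)(1-y)N_\ell-O_P(\varepsilon\sqrt s).\tag{19}$$

We claim that $t_1+N_\ell\ge\kappa t_\ell$, which is clear for $\ell=1$. Assume it for some $\ell<L$, and take $s=t_{\ell+1}$ and $r=r_{\ell+1}$. Since
$$(\tfrac12+r)\prod_{k>\ell+1}(1+r_k)\le(\tfrac12+r)e^{1/2-r}\le1,$$
we have $\varepsilon\sqrt s/t_\ell\le n^{\gamma-1/2}\to0$. Thus (19) gives $\hat F_\ell(y)-y\ge\kappa s^{1+r}$ on $(0,s]$.

For small $\kappa'>0$, every sample point with $\hat y_\ell=x_\ell\le\kappa's$ then has cutoff $1$ in layer $\ell+1$. Their number is conditionally binomial and is at least $\kappa'ns/2$. This proves the claim.

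At a fixed input, (19) for $\ell=L$ and $s=x_L$ now gives $\hat u_L(x)-x_L\ge\kappa t_L-O(t_1)-O_P(\varepsilon)$. Both $t_1$ and $\varepsilon$ are $o(t_L)$, which completes the proof. ∎

## VII. Use Cases

### A. Channels with Bounded Densities

Suppose that $\varphi_2,\dots,\varphi_{L+1}$ have uniformly bounded derivatives in their rank arguments, and that $F_2,\dots,F_L$ have bounded densities. Each of these CDFs is differentiable at $y_\ell(x)$ for $\mu$-almost every $x$. The cascade is therefore stable with $a=0$ and constant $\Lambda_\ell$. Theorem VI.7 applies for every $L$ and every $c>1/2$, even if the densities are nowhere continuous.

### B. Iterative Distribution Transfer and Gaussianization

Gaussian targets have unbounded PPF derivatives, and one would like to avoid assumptions on the intermediate distributions. We therefore exhibit a class of laws that the layers (2) preserve.

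**Definition VII.1.** Write $\langle x\rangle=2+|x|$. A function is **moderate** if it is bounded by $\langle x\rangle^C$ for some $C$. A $C^1$ diffeomorphism of $\mathbb R^d$ is **tempered** if it and its inverse have moderate derivatives. A law is **tempered** if it has a density $f=\omega e^{-V}$ such that:

1. $\omega$ is positive and continuous, and $\omega$ and $1/\omega$ are moderate;
2. $V\in C^1$ has moderate gradient, and $V(x)\ge|x|^\alpha-C$ for some $\alpha>0$;
3. for some $C$ and all bounded $h\in C^1$,
$$\inf_{k\in\mathbb R}\int|h-k|f\le\int\langle x\rangle^C|\nabla h|f.\tag{20}$$

Tempered maps form a group. By a change of variables, they send tempered laws to tempered laws. Conditions 1 and 2 also imply

$$f(x')\ge\langle x\rangle^{-C}f(x)\quad\text{whenever }|x'-x|\le\langle x\rangle^{-C}.\tag{21}$$

A sufficient condition for a law to be tempered is that $\log\omega$ is bounded and continuous, $V\in C^1$ has moderate gradient, and $x\cdot\nabla V(x)\ge|x|^\alpha-C$. Radial integration then gives condition 2, with a smaller exponent.

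For (20) we use the standard Lyapunov argument, as in [18]. Let $k$ be the Lebesgue mean of $h$ on a ball outside which $x\cdot\nabla V-d\ge1$. Integration by parts gives
$$\int|h-k|\,(x\cdot\nabla V-d)\,e^{-V}\le\int|x|\,|\nabla h|\,e^{-V},$$
and the $L^1$ Poincaré inequality controls the integral over the ball.

Every finite mixture of nondegenerate Gaussians meets this sufficient condition. Its $\nabla V$ is at each point a convex combination of the affine gradients belonging to its components.

**Lemma VII.2.** If $F$ is the CDF of the first coordinate of a tempered law, then $S=\operatorname{logit}\circ F$ is a tempered map of $\mathbb R$.

*Proof.* Write $x=(t,z)$. The marginal density $F'(t)=\int f(t,z)\,dz$ is continuous. Integrating over $|z|\le1$ shows that it is at least $\exp(-\langle t\rangle^C)$.

For each $N$ we have $\langle x\rangle^Nf(x)\le C_N\exp(-|z|^\alpha/2)$. Its integral over $|z|>\langle t\rangle^{C'}$ is thus at most $F'(t)$ when $C'$ is large. Consequently

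$$\int\langle x\rangle^Nf(t,z)\,dz\le\langle t\rangle^{C_N}F'(t).\tag{22}$$

Integrate (21) along the first coordinate on either side of $t$, and then over $z$. Jensen's inequality and (22) give
$$\min\{F(t),1-F(t)\}\ge\int\langle x\rangle^{-2C}f(t,z)\,dz\ge\langle t\rangle^{-C'}F'(t).$$
Applying (20) to smooth approximations of $1_{\{x_1\le t\}}$ and using (22) gives
$$\min\{F(t),1-F(t)\}\le\langle t\rangle^{C'}F'(t).$$
Thus $S'=F'/\tau(F)$ and $1/S'$ are moderate. The tail bound on $f$ gives $|S(t)|\ge|t|^\alpha/4-C$. Hence $S^{-1}$ is moderate, and so is $(S^{-1})'=1/S'(S^{-1})$. ∎

**Proposition VII.3.** Consider (2) with any $d$ and $L$. Suppose that $\mu$, the maps $\Phi_\ell$, and the maps $\operatorname{logit}\circ G_\ell$ are tempered, where $G_\ell=g_\ell^{-1}$. If (3) holds for some $c>1/2$, then
$$\sqrt n\,(\hat R-R)\rightsquigarrow J_{L+1}D\mathbb B\quad\text{in }\ell^\infty(K;\mathbb R^d)$$
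for every compact $K\subset\mathbb R^d$. The limit is a continuous centered Gaussian field.

*Proof. Stability.* Induction with Lemma VII.2 shows that each $\operatorname{logit}\circ F_\ell$, each population layer, and each intermediate law is tempered. In particular, $\operatorname{logit}u_\ell$ is the first coordinate of a tempered map $\Psi_\ell$.

As a function of $x$ and the $\operatorname{logit}v_k$, the function $\operatorname{logit}\psi_\ell$ is $C^1$ with moderate gradient. Since $\operatorname{logit}'=1/\tau$, for $a=1$ we have
$$\varrho(v,w)\le2|\operatorname{logit}w-\operatorname{logit}v|.$$
Conversely, $|\operatorname{logit}w-\operatorname{logit}v|\le2\varrho(v,w)$ when $\varrho(v,w)\le1/2$. Hence (4) holds with $\Lambda_\ell=\langle x\rangle^C$. This function has all moments, so (5) holds for large finite $q_\ell$.

It remains to show that the proof of Theorem VI.7 works with closed balls as the exhaustion.

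*Continuous envelopes.* With $\alpha$ the exponent of $\mu$, put
$$\Theta(x)=\exp\big((1+|x|^2)^{\alpha/4}\big)+\sum_{k\le L}\frac1{\tau(u_k(x))}.$$
Every moderate function is $O(\Theta^\gamma)$ for each $\gamma>0$. Moreover, $\Theta^\gamma\in L^1(\mu)$ for $\gamma<1$, and $\log\Theta$ has moderate gradient.

In the coordinates $(t,z)=\Psi_\ell(x)$, the law $\mu$ has a tempered density $f$ with logistic first marginal. We take $\mu_{\ell,v}$ to have density $f(\operatorname{logit}v,\cdot)/\tau(v)$, which makes it weakly continuous in $v$. The function $\Theta^\gamma f$ also satisfies (21). Integrating that inequality gives, for $0<\gamma<1$,

$$\tau(v)\int\Theta^\gamma d\mu_{\ell,v}\le\int\langle x\rangle^C\Theta^\gamma d\mu<\infty.\tag{23}$$

Say that $W$ has *type $p$* if $W\le C\Theta^\gamma$ for some $0<\gamma<1/p$. For such $W\ge1$ with $p>1$, choose $p'\in(p,1/\gamma)$. Markov's inequality and (23) give
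$$f_k(v)\le\min\{1,C2^{-kp'}/\tau(v)\}\le C2^{-kp'/p}\tau(v)^{-1/p}.$$
The maximal function of $\tau^{-1/p}1_{(0,1)}$ is at most $C\tau^{-1/p}$ on $(0,1)$, so $m_k$ satisfies the same bound. The series in (8) therefore converges locally uniformly, and $W^*(u_\ell)\le C\Theta^{1/p}$.

Types obey the same rules for products and powers as Lebesgue exponents. Induction in (14) thus shows that $W_\ell$ has type $p_\ell$ and that $Z_\ell$ has some type greater than one. We may therefore take $H_\ell=C\Theta^\gamma$ with $\gamma<1$.

*Good sets.* By Lemma VI.4(c) and induction in (7), $I_\ell\xi$ and $D_\ell\xi$ are continuous for $\xi\in E$. Let $K_j$ be the closed ball of radius $j$, and let $\chi_j(x)=\min\{1,(|x|-j+1)_+\}$. Every member of $\mathcal Z$ is then continuous. Lemma VI.4(c) and Dini's theorem show that every compact subset of $(0,1)$ is good.

In particular, $u_\ell(K_j)$ is good. All $\psi_\ell$ are jointly $C^1$, so no shrinking of the balls is needed in the proof of Theorem VI.7. ∎

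By Lemma VII.2, the hypothesis on $G_\ell$ holds whenever the targets are the channel distributions of a tempered reference law. Matching all $d$ coordinates in a rotated basis amounts to $d$ consecutive layers. Proposition VII.3 therefore covers iterative distribution transfer between any two tempered laws, and iterative Gaussianization of any tempered law, for every fixed finite sequence of rotations.

## VIII. Comparisons

### A. Comparison with a Single Transformation

Take $L=1$, $a=0$, a known target, $\varphi_1(x)=x$ and $\varphi_2(x,v)=g(v)$. Under the assumptions of (1), clipping $F_n^h$ to $[1/(n+1),n/(n+1)]$ gives (3) with exponent $\min\{c,1\}$.

Since $g\in C^1$, the proof of Theorem VI.7 works with $K_j=\{1/j\le F\le1-1/j\}$. On these sets the clipping is inactive with probability tending to one. The limit is $g'(F)\,\mathbb B_1(F)$, so we recover (1) at every $x$ with $0<F(x)<1$.

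### B. Comparison with the Chain Rule

Applying (1) to each layer and combining the results by the chain rule would omit the integral in (7). That gives the wrong limit. If the same channel is redistributed twice to the same known target, the chain rule doubles the error. In (7), the inherited error is then a function of $u_2$ and cancels exactly.

## IX. Conclusion

The central limit theorem for one Redistributor transformation extends to sequentially fitted cascades at the same rate. Its condition $c>1/2$ is the first case of (5), whose two thresholds are sharp among general cascades. For tempered sources, targets and coordinate changes, $c>1/2$ suffices at every depth, and the convergence is uniform on compact sets.

We have not treated equality in (5), growing depth, coordinate changes selected from the data, or dependent observations such as neighboring pixels. Nor have we verified stability for the particular HSV and LAB conversions used in [1].
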